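# Exact learning rates for coefficient-based regularized regression under eigenvalue decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression with an $l^q$ penalty, $1\le q\le2$, on the coefficients of a kernel expansion over the sample. For $q<2$, the known rates for general kernels rest on covering conditions that are uniform over all designs. We remove this requirement and determine the exact worst-case rate, logarithmic factors included, in terms of the eigenvalue decay of the integral operator and the regularity of the regression function. We also determine exactly how much an additional covering condition helps. Under eigenvalue decay alone, every $q<2$ loses a power of the sample size against the minimax rate, however the regularization parameter is chosen. Every $q<2$ also saturates earlier than $q=2$. Weighting the penalty by empirical leverage scores restores the minimax rate below the saturation level, up to a logarithmic factor when $q=1$.

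**Keywords:** Coefficient-based regularization; $l^q$-regularizer; Eigenvalue decay; Leverage scores; Saturation; Learning rates

## 1. Introduction

We ask how fast a kernel expansion with an $l^q$ penalty on its coefficients can learn a regression function. The input space $X$ is a compact metric space, and $\rho$ is a probability measure on $X\times[-M,M]$ with marginal $\rho_X$. The target is $f_\rho(x)=\mathbb E[y\mid x]$, and errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

Fix a Mercer kernel $K$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. The operator $L_Kf=\int f(x)K_x\,d\rho_X(x)$ on $L^2_{\rho_X}$ has eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$.

For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, put $f_\alpha=\sum_i\alpha_iK_{x_i}$. The algorithm is

$$f_{\mathbf z}=f_{\hat\alpha},\qquad \hat\alpha\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(f_\alpha(x_i)-y_i)^2+\eta\sum_{i=1}^m|\alpha_i|^q\Big\},\tag{1.1}$$

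where $\eta>0$ and $1\le q\le2$. Its output is truncated to the range of the data.

**Definition 1.** The projection of a function $f$ is $\pi_M(f)=\max\{-M,\min\{M,f\}\}$.

Tong, Chen and Yang [2] analysed (1.1) for $q>1$. Feng and Lv [1] obtained faster rates on the whole range $1\le q\le2$, under a bound on the empirical covering numbers of $\mathcal H_K$. The case $q=1$ was developed in [3–6], again through covering numbers that are uniform over designs. For kernel ridge regression [9,10], and for (1.1) with $q=2$ [8], optimal rates are instead known in terms of the decay of $\mu_j$. This is a weaker hypothesis, and it reflects the actual distribution of the inputs.

We determine the rate of (1.1) under this hypothesis. Throughout, $m\ge3$ and

$$\gamma=\frac1q-\frac12,\qquad \Lambda=\begin{cases}\log m,&q=1,\\ 1,&1<q\le2.\end{cases}$$

The following is a special case of Theorems 2 and 3.

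**Theorem 1.** *Suppose that $f_\rho\in\mathcal H_K$ and $\mu_j\le c_0j^{-a}$ with $a>1$. Put $a_q=a-\gamma(a-1)$ and*

$$r_m=\begin{cases}m^{-a_q/(a_q+1)}\Lambda^{1/(2a_q+2)},&\gamma(a-1)<1,\\ m^{-a/(a+1+\gamma)},&\gamma(a-1)\ge1.\end{cases}$$

*For a suitable $\eta=\eta(m)$ and every $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\Big(r_m+\frac{\log(2/\delta)}m\Big),$$

*where $C$ depends only on $q,a,c_0,\kappa,M$ and $\|f_\rho\|_K$. In the worst case over such kernels and distributions, the order $r_m$ cannot be improved by any choice of $\eta$, even one that depends on $\mathbf z$ and $\rho$.*

For $q=1$ the exact rate is thus $m^{-(a+1)/(a+3)}(\log m)^{1/(a+3)}$ when $a<3$, and $m^{-2a/(2a+3)}$ when $a\ge3$. The minimax rate $m^{-a/(a+1)}$ is reached only at $q=2$. Theorem 4 shows that weights computed from the inputs remove the polynomial loss.

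Section 2 contains the error analysis. Section 3 proves the general upper and lower bounds and the result for the weighted penalty. Section 4 relates them to earlier work.

## 2. Error analysis

Dividing the outputs by $M$ changes only constants, so we take $M=1$ and write $\pi=\pi_1$. In this section the penalty in (1.1) may be replaced by

$$\eta\,\Omega(\alpha),\qquad \Omega(\alpha)=\sum_{i=1}^mw_i|\alpha_i|^q,$$

with weights $w_i\ge0$ that depend on $\mathbf x=(x_1,\dots,x_m)$. Euclidean norms are written $|\cdot|$.

Fix $t>0$ and put $\tau=mt$. For a tuple $\mathbf u\in X^N$ of any length, let $S:\mathcal H_K\to\mathbb R^N$ be the sampling operator $Sf=(f(u_j))_j$, and let $G=SS^*$ be the Gram matrix. Define

$$h_j(\mathbf u)=[G(G+\tau I)^{-1}]_{jj}=\langle K_{u_j},(S^*S+\tau I)^{-1}K_{u_j}\rangle_K,\qquad \Gamma(\mathbf u)=\log\det(I+G/\tau).\tag{2.1}$$

The $h_j\in[0,1)$ are the ridge leverage scores [11]. They satisfy $\sum_jh_j\le\Gamma$. By the second expression in (2.1), they do not increase when points are appended to $\mathbf u$.

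Fix also a nonrandom positive semi-definite operator $T$ of finite rank on $\mathcal H_K$, possibly zero, and put

$$\nu=\sup_{x\in X}\langle K_x,(I+T)^{-1}K_x\rangle_K.$$

For $q>1$ let $q'=q/(q-1)$, $c_q=\sqrt{q'}$ and $\phi(r)=r^\gamma$, with $\phi\equiv1$ if $q=2$. For $q=1$ let $c_q=\sqrt2$ and $\phi(r)=\sqrt{r\log(e/r)}$. In each case $\phi$ is nondecreasing on $[0,1]$. The reference penalty

$$P_{\mathbf u}(\alpha)=\sum_{j=1}^N\Big(c_q\tau\,\phi\big(\min\{h_j(\mathbf u),\nu/\tau\}\big)\,|\alpha_j|\Big)^q\tag{2.2}$$

will turn out to be large enough to control the sampling fluctuations.

### 2.1. Error decomposition

Let $G$ be the Gram matrix of $\mathbf x$. Put $\mathbf y=(y_i)_i$, $\mathbf f=(f_\rho(x_i))_i$ and $\ell_\alpha=(\pi(f_\alpha)-f_\rho)^2$. We use two sample errors and a hypothesis error:

$$\begin{aligned}
\mathcal S_1&=\sup_\alpha\Big\{\tfrac14\langle\mathbf y-\mathbf f,G\alpha\rangle-\tfrac12|G\alpha|^2-P_{\mathbf x}(\alpha)\Big\},\\
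\mathcal S_2&=\sup_\alpha\Big\{\tfrac1{128}\Big(m\int\ell_\alpha\,d\rho_X-3\sum_{i=1}^m\ell_\alpha(x_i)\Big)-P_{\mathbf x}(\alpha)\Big\},\\
\mathcal H&=\inf_\alpha\Big\{\tfrac1m|G\alpha-\mathbf f|^2+\eta\,\Omega(\alpha)\Big\}.
\end{aligned}$$

**Proposition 1.** *Suppose that*

$$m\eta\,\Omega(\alpha)\ge128P_{\mathbf x}(\alpha)\qquad\text{for all }\alpha\in\mathbb R^m.\tag{2.3}$$

*Then*

$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le9\mathcal H+\frac{128}m(6\mathcal S_1+\mathcal S_2).$$

**Proof.** Put $J(\alpha)=|G\alpha-\mathbf f|^2+m\eta\,\Omega(\alpha)$. Fix $\alpha$ and let $v=\hat\alpha-\alpha$. The minimality of $\hat\alpha$, followed by the definition of $\mathcal S_1$ at $v/16$, gives

$$J(\hat\alpha)-J(\alpha)\le2\langle\mathbf y-\mathbf f,Gv\rangle\le128\mathcal S_1+\tfrac14|Gv|^2+8P_{\mathbf x}(v).$$

We have $P_{\mathbf x}(v)\le2P_{\mathbf x}(\hat\alpha)+2P_{\mathbf x}(\alpha)$. By (2.3), the last two terms therefore sum to at most $\frac12(J(\hat\alpha)+J(\alpha))$. Hence $J(\hat\alpha)\le3m\mathcal H+256\mathcal S_1$.

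Projection does not increase the distance to $f_\rho(x_i)$, so

$$m\int\ell_{\hat\alpha}\,d\rho_X\le3|G\hat\alpha-\mathbf f|^2+128P_{\mathbf x}(\hat\alpha)+128\mathcal S_2\le3J(\hat\alpha)+128\mathcal S_2.\qquad\square$$

Regularity is measured as follows. Let

$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\},$$

and let $f_\lambda$ be the minimizer.

**Assumption 1.** Either $0<\beta\le1$ and $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$, or $\beta>1$ and $f_\rho=L_K^{\beta/2}g_\rho$ with $\|g_\rho\|_\rho^2\le c_\beta$. We write $\bar\beta=\min\{\beta,2\}$.

For $\beta\le1$ this is the hypothesis of [1]. By the spectral theorem, it then also follows from $f_\rho=L_K^{\beta/2}g_\rho$ with $\|g_\rho\|_\rho^2\le c_\beta$.

### 2.2. Estimating sample error

Fix $\mathbf u\in X^N$ and write $P=P_{\mathbf u}$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^N$. For continuous $F:\mathbb R^N\to\mathbb R^N$, put

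$$W(F)=\mathbb E\exp\sup_\alpha\Big\{\langle\xi,F(\alpha)\rangle-\tfrac12|F(\alpha)|^2-P(\alpha)\Big\}.$$

Without $P$ this is the Wills functional of the range of $F$, and the next lemma is Mourtada's comparison theorem [12, Theorem 4.1]. We include a proof that accommodates the penalty.

**Lemma 1.** *If $|F_0(\alpha)-F_0(\alpha')|\le|F_1(\alpha)-F_1(\alpha')|$ for all $\alpha,\alpha'$, then $W(F_0)\le W(F_1)$.*

**Proof.** By monotone convergence it suffices to consider finitely many points $\alpha^i$. For $k\ge1$ let

$$\Phi(v)=\Big(\sum_ie^{k(v_i-P(\alpha^i))}\Big)^{1/k}.$$

Then $\partial_{ij}\Phi\le0$ for $i\ne j$, and $\sum_j\partial_{ij}\Phi=\partial_i\Phi$.

Let $\Sigma_0$ and $\Sigma_1$ be the Gram matrices of $(F_0(\alpha^i))_i$ and $(F_1(\alpha^i))_i$, and put $D=\Sigma_1-\Sigma_0$. For $0\le s\le1$, let $V_s$ be Gaussian with covariance $\Sigma_0+sD$ and mean $-\frac12\operatorname{diag}(\Sigma_0+sD)$. Gaussian integration by parts gives

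$$\begin{aligned}\frac d{ds}\mathbb E\Phi(V_s)&=\frac12\sum_{i,j}D_{ij}\mathbb E\partial_{ij}\Phi(V_s)-\frac12\sum_iD_{ii}\mathbb E\partial_i\Phi(V_s)\\&=-\frac14\sum_{i\ne j}(D_{ii}+D_{jj}-2D_{ij})\,\mathbb E\partial_{ij}\Phi(V_s).\end{aligned}$$

By hypothesis $D_{ii}+D_{jj}-2D_{ij}\ge0$, so the derivative is nonnegative. Let $k\to\infty$. $\square$

The next lemma is the main estimate. It uses two classical results.

* *Ball's functional Santaló inequality* (see [13]). If $\psi:\mathbb R^N\to\mathbb R\cup\{\infty\}$ is even and convex and $0<\int e^{-\psi}<\infty$, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^N$. Here $\psi^*$ is the Legendre transform.
* *Šidák's inequality* [14]. A centred Gaussian vector $Y$ satisfies $\mathbb P(|Y_j|\le s_j\text{ for all }j)\ge\prod_j\mathbb P(|Y_j|\le s_j)$ for all $s_j\ge0$.

Step 3 below is the argument behind the symmetric property $(\tau)$ of Gaussian measure [13,15]. The link between small ball probabilities and metric complexity goes back to [16].

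**Lemma 2.** *The linear map $\alpha\mapsto G\alpha$ satisfies*

$$W(G)\le\Theta(\mathbf u):=e^{2\Gamma(\mathbf u)}\det(I+T)^{1/2}.$$

**Proof.** *Step 1: a smaller covariance.* Put

$$B=T+S^*S/\tau,\qquad U=(G+\tau I)^{-1/2}S,\qquad D=I+UBU^*,$$

$$Q=\tau(G+\tau I)^{-1/2}D^{-1}(G+\tau I)^{-1/2}.$$

Then $\|U\|\le1$ and $0\prec Q\preceq I$. Moreover $\det D\le\det(I+B)\le e^\Gamma\det(I+T)$, so

$$\det Q^{-1}\le e^{2\Gamma}\det(I+T).\tag{2.4}$$

The operator $V=U(I+B)^{1/2}$ satisfies $VV^*\preceq D$, and hence $V^*D^{-1}V\preceq I$. Therefore

$$S^*QS=\tau U^*D^{-1}U\preceq\tau(I+B)^{-1}.$$

Let $Y=GQ^{1/2}\xi$ and write $\operatorname{Var}Y_j=\tau^2r_j$. The $j$th column of $G$ is $SK_{u_j}$, so

$$r_j\le\tau^{-1}\langle K_{u_j},(I+B)^{-1}K_{u_j}\rangle_K\le\min\{h_j,\nu/\tau\}.$$

In particular $P(\alpha)\ge\sum_j(c_q\tau\phi(r_j)|\alpha_j|)^q$ and $\sum_jr_j\le\Gamma$.

*Step 2: a small ball bound.* We claim that $\mathbb Ee^{-P^*(Y)}\ge e^{-\Gamma}$. Indices with $r_j=0$ have $Y_j=0$ and can be ignored.

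If $q>1$, Young's inequality gives $P^*(Y)\le\sum_j|Y_j/(c_q\tau r_j^\gamma)|^{q'}$. Since $\mathbb E|\xi_1|^{q'}\le c_q^{q'}$ and $q'(\frac12-\gamma)=1$, we get $\mathbb EP^*(Y)\le\sum_jr_j$. Jensen's inequality proves the claim.

If $q=1$, then $P^*(Y)=0$ whenever $|Y_j|\le\sqrt2\tau\phi(r_j)$ for all $j$. The $j$th condition fails with probability at most $\exp(-\phi(r_j)^2/r_j)=r_j/e$. By Šidák's inequality, all of them hold with probability at least $\prod_j(1-r_j/e)\ge\exp(-\sum_jr_j)$. This proves the claim.

The density of $N(0,I)$ is at least $(\det Q)^{1/2}$ times that of $N(0,Q)$. Combining this with the claim and (2.4) gives

$$\mathbb Ee^{-P^*(G\xi)}\ge\Theta(\mathbf u)^{-1}.\tag{2.5}$$

*Step 3: duality.* Let $\psi(v)=\frac12|v|^2+P^*(Gv)$. Since $P^*(Gv)\ge\langle v,G\alpha\rangle-P(\alpha)$, we have $\psi^*(x)\le\frac12|x-G\alpha|^2+P(\alpha)$ for every $\alpha$. Ball's inequality now yields

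$$W(G)=(2\pi)^{-N/2}\int\sup_\alpha e^{-|x-G\alpha|^2/2-P(\alpha)}\,dx\le(2\pi)^{-N/2}\int e^{-\psi^*}\le\frac1{\mathbb Ee^{-P^*(G\xi)}}.$$

Apply (2.5). $\square$

We shall use the two lemmas in the following form. Let $\zeta$ have independent centred coordinates in $[-1,1]$. Each $\zeta_j/2$ is dominated in the convex order by $\sqrt{2/\pi}\operatorname{sgn}\xi_j=\mathbb E[\xi_j\mid\operatorname{sgn}\xi_j]$, and hence by $\xi_j$. So, whenever $|F(\alpha)-F(\alpha')|\le|G(\alpha-\alpha')|$ for all $\alpha,\alpha'$,

$$\mathbb E\exp\sup_\alpha\Big\{\tfrac12\langle\zeta,F(\alpha)\rangle-\tfrac12|F(\alpha)|^2-P_{\mathbf u}(\alpha)\Big\}\le\Theta(\mathbf u).\tag{2.6}$$

The capacity of the problem enters through

$$\mathcal I(t)=\sum_j\log(1+\mu_j/t).$$

If $\mathbf u$ consists of $N\le2m$ independent draws from $\rho_X$, expansion in principal minors and Fredholm's determinant formula give

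$$\mathbb Ee^{\Gamma(\mathbf u)}\le\sum_{k\ge0}\frac{(N/\tau)^k}{k!}\int\det[K(u_i,u_j)]_{i,j\le k}\,d\rho_X^k=\prod_j\Big(1+\frac{N\mu_j}\tau\Big)\le e^{2\mathcal I(t)}.\tag{2.7}$$

**Proposition 2.** *For $k=1,2$,*

$$\mathbb Ee^{\mathcal S_k/2}\le e^{2\mathcal I(t)}\det(I+T)^{1/4}.$$

**Proof.** Conditionally on $\mathbf x$, apply (2.6) with $F=G$ and $\zeta=(\mathbf y-\mathbf f)/2$. This gives $\mathbb E[e^{\mathcal S_1/2}\mid\mathbf x]\le\Theta(\mathbf x)^{1/2}$, and (2.7) settles the case $k=1$.

For $k=2$ we symmetrize with a negative offset, as in [17]. Let $\mathbf x'$ be an independent copy of $\mathbf x$ and put $\mathbf u=(\mathbf x,\mathbf x')$. For $\alpha\in\mathbb R^{2m}$, define $f_\alpha$ and $\ell_\alpha$ using all the centres $u_j$. Monotonicity of the leverage scores gives $P_{\mathbf u}(\alpha,0)\le P_{\mathbf x}(\alpha)$ for $\alpha\in\mathbb R^m$.

For $\sigma\in\{\pm1\}^m$ let

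$$Z_\sigma=\sup_{\alpha\in\mathbb R^{2m}}\Big\{\frac1{64}\sum_{i=1}^m\sigma_i\big(\ell_\alpha(x_i')-\ell_\alpha(x_i)\big)-\frac1{128}\sum_{j=1}^{2m}\ell_\alpha(u_j)-P_{\mathbf u}(\alpha)\Big\}.$$

Jensen's inequality in $\mathbf x'$ shows that $\mathbb Ee^{\mathcal S_2/2}\le\mathbb Ee^{Z_{(1,\dots,1)}/2}$. Exchanging $x_i$ and $x_i'$ preserves both the law of $\mathbf u$ and the family of pairs $(f_\alpha,P_{\mathbf u}(\alpha))$. Hence all the $Z_\sigma$ have the same law, and we may take $\sigma$ uniformly random.

Put $F(\alpha)=\frac1{16}(\ell_\alpha(u_j))_j$. Since $|\ell_\alpha-\ell_{\alpha'}|\le4|f_\alpha-f_{\alpha'}|$, this map is admissible in (2.6). Since $0\le\ell_\alpha\le4$, we have $\frac12|F(\alpha)|^2\le\frac1{128}\sum_j\ell_\alpha(u_j)$.

Thus $Z_\sigma$ is at most the average of the two suprema in (2.6) with $\zeta=(0,\sigma)$ and $\zeta=(-\sigma,0)$. By convexity $\mathbb E_\sigma e^{Z_\sigma}\le\Theta(\mathbf u)$, so $\mathbb E_\sigma e^{Z_\sigma/2}\le\Theta(\mathbf u)^{1/2}$. Now use (2.7). $\square$

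### 2.3. On the capacity conditions

**Assumption 2.** For some $a\ge1$, we have $\mathcal I(t)\le c_at^{-1/a}$ for $0<t\le1$.

For $a>1$ this is equivalent to $\mu_j=O(j^{-a})$. One direction follows by comparison with an integral, and the other from $j\log2\le\mathcal I(\mu_j)$. For $a=1$ it always holds, with $c_a=\kappa^2$.

To measure the effect of additional covering information, we also carry the condition of [1]. Let $B_1$ be the unit ball of $\mathcal H_K$. Let $\mathcal N_2(B_1,\varepsilon)$ be the supremum, over all $n$ and $\mathbf u\in X^n$, of the $\varepsilon$-covering number of $SB_1\subset\mathbb R^n$ in the norm $n^{-1/2}|\cdot|$.

**Assumption 3.** For some $0<p\le2$, we have $\log\mathcal N_2(B_1,\varepsilon)\le c_p\varepsilon^{-p}$ for all $\varepsilon>0$. We write $b=2/p$.

**Remark 1.** In this norm, $SB_1$ is an ellipsoid whose squared semiaxes are the eigenvalues $\hat\mu_j$ of $G/n$. An ellipsoid with semiaxes $O(j^{-1/p})$ has metric entropy $O(\varepsilon^{-p})$ [19]. Hence Assumption 3 holds if $\hat\mu_j\le Cj^{-b}$ uniformly in $\mathbf u$. Since always $\hat\mu_j\le\kappa^2/j$, **Assumption 3 with $b=1$ is no restriction.**

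Assumption 3 serves only to choose $T$. The greedy step below is familiar from bounds on the information gain [18].

**Lemma 3.** *Under Assumption 3, for each integer $n\ge1$ there is a $T$ with*

$$\log\det(I+T)\le4n,\qquad \nu\le30c_p^bn^{1-b}.$$

*Moreover, Assumption 2 holds with $a=b$.*

**Proof.** Put $r^2=c_p^bn^{1-b}$, and let $E$ be the Euclidean unit ball of $\mathbb R^n$. For any $\mathbf u\in X^n$, the set $SB_1=G^{1/2}E$ is covered by at most $e^n$ Euclidean balls of radius $r$. Hence $(G+r^2I)^{1/2}E\subset G^{1/2}E+rE$ is covered by at most $e^n$ balls of radius $2r$. Comparing volumes gives

$$\det(I+G/r^2)\le(2e)^{2n}\le e^{4n}.$$

Let $T_k=r^{-2}\sum_{j\le k}K_{u_j}\otimes K_{u_j}$, where $u_{k+1}$ is chosen to maximize $V_k(x)=\langle K_x,(I+T_k)^{-1}K_x\rangle_K$. Take $T=T_n$. The functions $V_k$ decrease with $k$, so

$$(1+\nu/r^2)^n\le\prod_{k=0}^{n-1}\big(1+V_k(u_{k+1})/r^2\big)=\det(I+T)\le(2e)^{2n}.$$

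Thus $\nu\le4e^2r^2\le30r^2$.

The operator $L=\int K_x\otimes K_x\,d\rho_X$ on $\mathcal H_K$ has the same nonzero eigenvalues as $L_K$. Therefore

$$\mathcal I(t)\le\log\det(I+T+L/t)\le4n+t^{-1}\operatorname{tr}\big((I+T)^{-1}L\big)\le4n+\nu/t.$$

Choose $n=\lceil t^{-1/b}\rceil$. $\square$

We may therefore assume from now on that $a\ge b\ge1$. The gap can be arbitrarily large. For example, if $\rho_X$ is discrete with masses $O(j^{-a})$, $a>1$, then $\sum_{i>j}\mu_i=O(j^{1-a})$, and Assumption 2 holds for every Mercer kernel.

### 2.4. Estimating hypothesis error

The stepping stone method [21,2,1] compares (1.1) with a kernel ridge estimator. We apply it to the noise-free values $\mathbf f$, which keeps the coefficients small. With $G$ the Gram matrix of $\mathbf x$, put

$$\alpha^\lambda=(G+m\lambda I)^{-1}\mathbf f,\qquad \mathcal R=\frac1m|G\alpha^\lambda-\mathbf f|^2=m\lambda^2|\alpha^\lambda|^2.\tag{2.8}$$

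Then $\mathcal H\le\mathcal R+\eta\,\Omega(\alpha^\lambda)$.

**Proposition 3.** *Let Assumption 1 hold and let $0<\lambda\le1$. Then $\mathbb E\mathcal R\le C(\lambda^{\bar\beta}+1/m)$, and with confidence $1-\delta$,*

$$\mathcal R\le C\Big(\lambda^{\bar\beta}+\max\{1,\lambda^{\bar\beta-1}\}\frac{\log(2/\delta)}m\Big).$$

*Here $C$ depends only on $\beta,c_\beta$ and $\kappa$.*

**Proof.** Write $g=f_\rho-f_\lambda$, $\mathbf g=(g(x_i))_i$ and $L_\delta=\log(4/\delta)$. We use Bernstein's inequality in Hilbert space [20, Lemma 2]. It states that if $\|V\|\le B$, then with confidence $1-\delta/2$ the mean of $m$ independent copies of $V$ lies within $C\big(BL_\delta/m+\sqrt{\mathbb E\|V\|^2L_\delta/m}\big)$ of $\mathbb EV$. For $V=g(x)^2$ it gives

$$|\mathbf g|^2/m\le2\|g\|_\rho^2+C\|g\|_\infty^2L_\delta/m.\tag{2.9}$$

The function $f_{\alpha^\lambda}$ minimizes $|Sf-\mathbf f|^2/m+\lambda\|f\|_K^2$, so

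$$\mathcal R\le|Sf-\mathbf f|^2/m+\lambda\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.\tag{2.10}$$

Suppose $\beta\le1$, and take $f=f_\lambda$ in (2.10). The right side has mean $\mathcal D(\lambda)$. Since $\|g\|_\infty\le1+\kappa\sqrt{c_\beta\lambda^{\beta-1}}$, the confidence bound follows from (2.9).

Suppose $\beta>1$. Then $f_\rho$ agrees almost everywhere with an element of $\mathcal H_K$ of norm at most $C$. The spectral theorem gives $\|f_\lambda\|_K\le C$, $\|g\|_\infty\le C$ and $\|g\|_\rho^2\le C\lambda^{\bar\beta}\le C\lambda$.

The normal equation for $f_\lambda$ is $\lambda f_\lambda=\int g(x)K_x\,d\rho_X$. Put $\Delta=\lambda f_\lambda-\frac1m\sum_ig(x_i)K_{x_i}$. Substituting $\mathbf f=\mathbf g+Sf_\lambda$ into (2.8) gives

$$m\lambda\alpha^\lambda=\mathbf g+m(G+m\lambda I)^{-1}S\Delta.$$

Since $\|(G+m\lambda I)^{-1}S\|^2\le1/(4m\lambda)$,

$$\mathcal R\le2|\mathbf g|^2/m+\|\Delta\|_K^2/(2\lambda).$$

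The bound in expectation follows from $\mathbb E\|\Delta\|_K^2\le\kappa^2\|g\|_\rho^2/m$.

If $L_\delta\le m\lambda$, Bernstein's inequality for $V=g(x)K_x$ gives $\|\Delta\|_K^2/\lambda\le CL_\delta/m$, and we combine this with (2.9). If $L_\delta>m\lambda$, then (2.10) with $f=f_\rho$ gives $\mathcal R\le C\lambda\le CL_\delta/m$ almost surely. $\square$

## 3. Deriving learning rates

We first collect the estimates of Section 2.

**Proposition 4.** *Let Assumption 1 hold, let $1/m\le\epsilon\le1$, and put $\lambda=\epsilon^{1/\bar\beta}$. Suppose that almost surely (2.3) holds and*

$$\eta\,\Omega(\alpha^\lambda)\le A\big(\epsilon+\mathcal R+\Gamma(\mathbf x)/m\big).\tag{3.1}$$

*Put $\bar\epsilon=\epsilon+(\mathcal I(t)+\log\det(I+T))/m$. Then $\mathbb E\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\bar\epsilon$, and with confidence $1-\delta$,*

$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\le C\Big(\bar\epsilon+\max\{1,\epsilon^{1-1/\bar\beta}\}\frac{\log(2/\delta)}m\Big).$$

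*Here $C$ depends only on $A,\beta,c_\beta$ and $\kappa$.*

**Proof.** If $\mathbb Ee^Z\le e^B$, then $\mathbb EZ\le B$, and $Z\le B+\log(4/\delta)$ with confidence $1-\delta/4$. Apply this to $\mathcal S_1/2$, $\mathcal S_2/2$ and $\Gamma(\mathbf x)$, using Proposition 2 and (2.7). Bound $\mathcal R$ by Proposition 3 with confidence $1-\delta/4$, and substitute into Proposition 1. $\square$

The rate of (1.1) is $\epsilon_m=\min\{\epsilon_m',\epsilon_m''\}$, where

$$a_q=a-\gamma(a-b),\qquad \epsilon_m'=\big(\sqrt\Lambda\,m^{-a_q}\big)^{\frac1{a_q+1/\bar\beta}},\qquad \epsilon_m''=m^{-\frac a{a+\gamma+1/\bar\beta}}.\tag{3.2}$$

Note that $1/m\le\epsilon_m\le1$. Comparing exponents shows that $\epsilon_m=\epsilon_m'$ for large $m$ if $\bar\beta a_q>a-b$. Otherwise $\epsilon_m=\epsilon_m''\le m^{-a_q/(a_q+1/\bar\beta)}$. For $\epsilon>0$ we also have

$$\epsilon\le\epsilon_m'\iff\epsilon^{1/\bar\beta}\le\sqrt\Lambda\,(m\epsilon)^{-a_q},\qquad \epsilon\le\epsilon_m''\iff\epsilon^{\gamma+1/\bar\beta}\le(m\epsilon)^{-a},\tag{3.3}$$

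and the same equivalences hold with equalities.

**Theorem 2.** *Let $1\le q\le2$, and let Assumptions 1–3 hold with $\beta>0$ and $a\ge b\ge1$. There are constants $A$ and $C$, depending only on $q,\kappa,M$ and the exponents and constants in the assumptions, with the following property. If $\epsilon_m\le\epsilon\le1$ and*

$$\eta=A\,m^{q-1}\epsilon^{q(\gamma+1/\bar\beta)},$$

*then algorithm (1.1) satisfies $\mathbb E\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\epsilon$. For every $0<\delta<1$, with confidence $1-\delta$,*

$$\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\Big(\epsilon+\max\{1,\epsilon^{1-1/\bar\beta}\}\frac{\log(2/\delta)}m\Big).\tag{3.4}$$

**Proof.** Put $n=m\epsilon_m\ge1$ and $t=n^{-a}$. Take $T$ from Lemma 3 with the integer $\lceil n\rceil$. Then $\bar\epsilon\le C\epsilon$.

We claim that

$$t\,\phi(\min\{1,\nu/\tau\})\le C\epsilon_m^{\gamma+1/\bar\beta}.\tag{3.5}$$

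If $\epsilon_m=\epsilon_m''$, this follows from $\phi\le1$ and (3.3). If $\epsilon_m=\epsilon_m'$, observe that $\nu/\tau\le Cn^{a-b}\epsilon_m$ and $n^{a-b}\epsilon_m\ge1/m$. The left side of (3.5) is then at most

$$C\sqrt\Lambda\,n^{-a}(n^{a-b}\epsilon_m)^\gamma=C\sqrt\Lambda\,n^{-a_q}\epsilon_m^\gamma=C\epsilon_m^{\gamma+1/\bar\beta}.$$

By (3.5), condition (2.3) holds with $w_i=1$ once $A$ is large enough.

Finally, let $\lambda=\epsilon^{1/\bar\beta}$. Hölder's inequality, (2.8) and $q\gamma=1-q/2$ give

$$\eta\sum_i|\alpha_i^\lambda|^q\le\eta\,m^{1-q}\lambda^{-q}\mathcal R^{q/2}=A\epsilon^{1-q/2}\mathcal R^{q/2}\le A(\epsilon+\mathcal R).$$

Proposition 4 applies. $\square$

The next theorem shows that both branches of (3.2), the logarithm, and the truncation of $\beta$ at $2$ are necessary.

**Theorem 3.** *Let $1\le q\le2$, $\beta>0$ and $a\ge b\ge1$, with $\beta\le2$ if $q=2$. There are positive constants $c,c_\beta,c_a,c_p,m_0$, depending only on these parameters, with the following property. For every $m\ge m_0$ there are $X,K,\rho$ with $M=1$ and $\kappa\le1$, satisfying Assumptions 1–3, for which algorithm (1.1) obeys*

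$$\mathbb P\Big(\inf_{\eta>0}\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\ge c\,\epsilon_m\Big)\ge\frac1{400}.$$

*If $b>1$, then $X$ and $K$ can be chosen to depend on $b$ alone.*

**Proof.** We use the kernel $K(x,x')=\langle x,x'\rangle$ on

$$X_b=\Big\{x\in l^2:\ \sum_{j\ge k}\langle x,e_j\rangle^2\le k^{1-b}\text{ for all }k\ge1\Big\},$$

where $(e_j)$ is the standard basis. The measure $\rho_X$ will have finite support. For $b>1$ the set $X_b$ is compact and we take $X=X_b$. For $b=1$ we take $X$ to be the support of $\rho_X$.

For any design in $X_b$ we have $\sum_{j\ge k}\hat\mu_j\le k^{1-b}$, and hence $\hat\mu_{2k-1}\le k^{-b}$. Assumption 3 follows from Remark 1.

The distribution has a noisy part that defeats small $\eta$ and a noise-free part that defeats large $\eta$. Throughout, $m$ is large.

*Step 1: parameters.* Put

$$n=m\epsilon_m,\qquad t=n^{-a},\qquad \omega=\min\{1,n^{1+a-b}/m\},\qquad k=mt\omega.$$

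Then $k\le n^{1-b}$, and $n$ grows at least like a positive power of $m$.

We speak of the *logarithmic case* when $q=1$ and $\bar\beta a_q>a-b$. In that case $n=m^{1/(1+\bar\beta a_q)+o(1)}$, so $m^{-1}\le\omega\le m^{-c}$, and we put $d=\lfloor\frac14\log_2(1/\omega)\rfloor\asymp\log m$. In all other cases we put $d=1$.

We have $t\omega^\gamma=\min\{n^{-a},n^{-a_q}\epsilon_m^\gamma\}$. Outside the logarithmic case, $\epsilon_m\le m^{-a_q/(a_q+1/\bar\beta)}$, that is, $\epsilon_m^{1/\bar\beta}\le n^{-a_q}$. Together with (3.3), this gives in all cases

$$t\omega^\gamma\sqrt d\ge c\,\epsilon_m^{\gamma+1/\bar\beta}.\tag{3.6}$$

*Step 2: the distribution.* Choose $J=\lfloor n/(2d)\rfloor$ disjoint sets of $d$ coordinates among $3,\dots,\lfloor n\rfloor$. In each set place the cube

$$\{\sqrt{k/d}\,s:\ s\in\{\pm1\}^d\}\subset X_b,$$

and spread mass $d/(m\omega)$ uniformly over its vertices. On the cubes, $y$ is an independent symmetric sign, so $f_\rho=0$ there. Their total mass is at most

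$$\frac n{2m\omega}=\frac12\max\{\epsilon_m,n^{b-a}\}\le\frac12.$$

Mass $1/2$ will be placed in the span of $e_1,e_2$ in Step 4. Any remaining mass goes to $(x,y)=(0,0)$.

The cubes contribute the eigenvalue $t$ with multiplicity $Jd$. Thus $\mu_j\le2^aj^{-a}$, and Assumption 2 holds. The cubes and the span of $e_1,e_2$ are mutually orthogonal, so (1.1) splits into a separate problem on each of them.

*Step 3: small $\eta$.* Fix a cube. Let $N$ be its number of sample points, with mean $\bar N=d/\omega\ge1$. Write these points as $\sqrt{k/d}\,s_i$, and put $\zeta=\sum_iy_is_i$. Call the cube *good* if $\|\zeta\|_1\ge d\sqrt N/4$ and the following count condition holds:

* outside the logarithmic case, $\bar N/2\le N\le16\bar N$;
* in the logarithmic case, each vertex occurs between $\frac12\bar N2^{-d}$ and $2\bar N2^{-d}$ times.

The first count condition has probability at least $\frac18-\frac1{16}=\frac1{16}$, by the Paley–Zygmund and Markov inequalities. The second fails with probability at most $4^{d+1}/\bar N\le4\sqrt\omega\to0$, by Chebyshev's inequality.

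Given the inputs, each coordinate of $\zeta$ is a sum of $N$ independent signs. Hence $\mathbb E\|\zeta\|_1\ge d\sqrt{N/3}$ and $\mathbb E\|\zeta\|_1^2\le d^2N$. By Paley–Zygmund, the condition on $\zeta$ has conditional probability at least $1/12$.

Each cube is therefore good with probability at least $1/192$. The fraction of good cubes lies in $[0,1]$, so it is at least $1/384$ with probability at least $1/384$. This event does not involve $\eta$.

On a good cube write $f_{\mathbf z}(\sqrt{k/d}\,s)=\langle\theta,s\rangle$, where $\theta=(k/d)\sum_i\hat\alpha_is_i$. We claim that, for a small constant $c'>0$,

$$m\eta\le c'(mt\omega^\gamma\sqrt d)^q\quad\Longrightarrow\quad|\theta|^2\ge\omega/1024.\tag{3.7}$$

Outside the logarithmic case, $\theta$ is a scalar. The least value of $\sum_i|\alpha_i|^q$ that produces it is $N^{1-q}|\theta/k|^q$. Thus $\theta$ minimizes $N\theta^2-2\zeta\theta+m\eta N^{1-q}|\theta/k|^q$, and

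$$2|\zeta|\le2N|\theta|+q\,m\eta N^{1-q}k^{-q}|\theta|^{q-1},$$

with $|\theta|^0=1$. If $|\theta|\le1/(8\sqrt N)$, this forces

$$m\eta\ge\tfrac18k^qN^{3q/2-1}\ge\tfrac1{32}(mt\omega^\gamma)^q.$$

So, for $c'<1/32$, the hypothesis of (3.7) gives $\theta^2\ge1/(64N)\ge\omega/1024$.

In the logarithmic case put $B=\sum_is_is_i^{\mathsf T}\preceq2\bar NI$. The optimality conditions say that $2(k/d)|\langle s_i,\zeta-B\theta\rangle|\le m\eta$ for every $i$. All vertices occur, so

$$\|\zeta-B\theta\|_1\le\frac{m\eta d}{2k}.$$

For $c'<1/32$, the hypothesis of (3.7) gives $m\eta\le k\sqrt N/4$. Then

$$2\bar N\sqrt d\,|\theta|\ge\|B\theta\|_1\ge d\sqrt N/8,$$

so $|\theta|^2\ge\omega/512$. This proves (3.7).

By Paley–Zygmund, $\langle\theta,s\rangle^2\ge|\theta|^2/4$ on at least $3/16$ of the vertices. Since $\omega\le1$, a cube with $|\theta|^2\ge\omega/1024$ contributes at least $cd/m$ to the error, even after projection. Summing over the good cubes and using (3.6), we find that with probability at least $1/384$,

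$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\ge c\,\epsilon_m\qquad\text{for all }\eta\le c''m^{q-1}\epsilon_m^{q(\gamma+1/\bar\beta)}.\tag{3.8}$$

*Step 4: large $\eta$.* Let $\epsilon_0=\varrho\epsilon_m$, where the constant $\varrho\in(0,1)$ is chosen below, and put $\lambda=\epsilon_0^{1/\bar\beta}$. We complete the distribution so that, with probability tending to one,

$$\|\pi(f_{\mathbf z})-f_\rho\|_\rho^2\ge c\,\epsilon_0\qquad\text{for all }\eta>Cm^{q-1}\epsilon_0^{q(\gamma+1/\bar\beta)},\tag{3.9}$$

with $c$ and $C$ independent of $\varrho$.

Suppose $\beta\le2$. Put mass $1/2$ at $x=\sqrt\lambda e_1$, with $y=\sqrt{\epsilon_0}$. Then $f_\rho$ is an eigenfunction of $L_K$ with eigenvalue $\lambda/2$, and $\|L_K^{-\beta/2}f_\rho\|_\rho^2=2^{\beta-1}$. So Assumption 1 holds.

If the error is less than $\epsilon_0/8$, then $f_{\mathbf z}(x)\ge\sqrt{\epsilon_0}/2$. The coefficients at $x$ then satisfy $\sum|\hat\alpha_i|^q\ge m^{1-q}(\sqrt{\epsilon_0}/(2\lambda))^q$. Setting them to zero costs at most $\epsilon_0$ in empirical error. Hence $\eta\le2^qm^{q-1}\lambda^q\epsilon_0^{1-q/2}$, which proves (3.9).

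Suppose $\beta>2$, so that $q<2$ and $\lambda^2=\epsilon_0$. Put mass $1/4$ at each of the points

$$\tfrac14(e_1+2\sqrt\lambda e_2),\qquad \tfrac14(2e_1-\sqrt\lambda e_2).$$

Their Gram matrix is $G_0=\frac1{16}(vv^{\mathsf T}+\lambda v_\perp v_\perp^{\mathsf T})$, where $v=(1,2)^{\mathsf T}$ and $v_\perp=(2,-1)^{\mathsf T}$. Give them the noise-free outputs $G_0v=\frac5{16}v$. Then $f_\rho$ is an eigenfunction with eigenvalue $5/64$, so Assumption 1 holds with $c_\beta=(64/5)^\beta$.

The derivative of $s\mapsto\|v-sv_\perp\|_q^q$ at zero is $-q(2-2^{q-1})<0$. So there are $s,\delta_0\in(0,1)$, depending only on $q$, such that

$$\|\vartheta\|_q^q\ge\|v-sv_\perp\|_q^q+\delta_0\qquad\text{whenever }|\vartheta-v|\le\delta_0.$$

Let $\vartheta\in\mathbb R^2$ list the sums of the fitted coefficients at the two points. If the error is less than $\delta_0^2\epsilon_0/64$, the projection is inactive there and $|G_0(\vartheta-v)|\le\delta_0\lambda/4$. The least eigenvalue of $G_0$ is $5\lambda/16$, so $|\vartheta-v|\le\delta_0$.

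With probability tending to one, the two sample counts $N_1,N_2$ lie within $m^{2/3}$ of $m/4$. The fitted coefficients at these points satisfy $\sum|\hat\alpha_i|^q\ge\sum_jN_j^{1-q}|\vartheta_j|^q$. Replace them by equal shares of the entries of $v-sv_\perp$. This lowers the penalty by at least $c\eta m^{1-q}$, and it raises the empirical error by at most $|G_0v_\perp|^2\le\epsilon_0$. Hence $\eta\le Cm^{q-1}\epsilon_0$. Since $q(\gamma+1/2)=1$, this proves (3.9).

Finally, choose $\varrho$ with $C\varrho^{q(\gamma+1/\bar\beta)}\le c''$. Then (3.8) and (3.9) together cover all $\eta>0$. $\square$

In this example the penalty charges too little for fitting noise at sample points of high leverage. Formula (2.2) indicates how to correct this.

**Theorem 4.** *Let $1\le q\le2$, and suppose only that Assumptions 1 and 2 hold. Put*

$$\epsilon_m^*=\big(\sqrt\Lambda\,m^{-a}\big)^{\frac1{a+1/\bar\beta}},\qquad t=(m\epsilon_m^*)^{-a},\qquad h_i=[G(G+mtI)^{-1}]_{ii},$$

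*where $G$ is the Gram matrix of $\mathbf x$. Replace the penalty in (1.1) by*

$$A\,m^{q-1}t^q\sum_{i=1}^m\phi(h_i)^q|\alpha_i|^q,\qquad A=128c_q^qM^{2-q}.$$

*Then $\mathbb E\|\pi_M(f_{\mathbf z})-f_\rho\|_\rho^2\le C\epsilon_m^*$, and (3.4) holds with $\epsilon=\epsilon_m^*$.*

**Proof.** Take $M=1$, $T=0$, $w_i=\phi(h_i)^q$ and $\eta=Am^{q-1}t^q$. Condition (2.3) holds by the choice of $A$. With $\epsilon=\epsilon_m^*$ we have $\mathcal I(t)\le c_am\epsilon$ and $\lambda=\epsilon^{1/\bar\beta}=\sqrt\Lambda\,t$.

Hölder's inequality and $\sum_ih_i\le\Gamma$ give

$$\Omega(\alpha)\le\big(\Lambda(\Gamma+1)\big)^{1-q/2}|\alpha|^q.$$

For $q=1$ we have also used the tangent line bound $h\log(e/h)\le h\log m+1/m$. By (2.8),

$$\eta\,\Omega(\alpha^\lambda)\le A\Big(\frac{\Gamma+1}m\Big)^{1-q/2}\mathcal R^{q/2}\le A\Big(\epsilon+\mathcal R+\frac\Gamma m\Big).$$

Proposition 4 applies. $\square$

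**Remark 2.** For $q>1$ and $\beta\le2$, Theorem 4 gives the classical minimax rate $m^{-a\beta/(a\beta+1)}$; compare [9,10]. The usual lower bound applies to the present classes. Take $n=\lfloor m^{1/(a\beta+1)}\rfloor$ equally likely points $n^{(1-a)/2}e_j\in X_b$, $j\le n$, with outputs in $\{\pm1\}$ whose means are $\pm\frac14\sqrt{n/m}$. Assumptions 1–3 hold for all choices of signs, and Assouad's lemma bounds the worst-case risk of every estimator below by $cn/m$.

**Proof of Theorem 1.** Assumption 1 holds with $\beta=1$ and $c_\beta=\|f_\rho\|_K^2$. Assumption 2 holds with the given $a$, and Assumption 3 holds with $b=1$ by Remark 1. The condition $\bar\beta a_q>a-b$ becomes $\gamma(a-1)<1$, so $\epsilon_m\asymp r_m$.

The upper bound is Theorem 2 with $\eta=Am^{q-1}\epsilon_m^{1+q/2}$. The lower bound is Theorem 3. For $\beta=1$, its example has $f_\rho=\langle e_1,\cdot\rangle$, $\|f_\rho\|_K\le1$ and $\mu_j\le2^aj^{-a}$. $\square$

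## 4. Comparison and discussion

The closest earlier result is Theorem 2 of Feng and Lv [1]. It requires Assumption 1 with $\beta\le1$ and Assumption 3 with $p<2$. In our notation, it bounds the error by $C\log(2/\delta)m^{-\theta}$, where

$$\theta=\min\Big\{\beta,\ \Big(1+\frac p2+\frac pq+\frac p\beta\Big)^{-1}\Big\}.$$

Our results go beyond it in three respects.

First, the hypothesis is weaker and the rate is faster. By Lemma 3, their covering condition implies Assumption 2 with $a=2/p$. Using only this consequence, Theorem 2 gives in expectation an exponent of at least

$$\Big(1+\frac{p\gamma}2+\frac p{2\beta}\Big)^{-1}>\theta.$$

Taking $\epsilon=\max\{\epsilon_m,m^{-\beta}\}$ in (3.4) gives a bound $C\epsilon\log(2/\delta)$ of the same form as theirs. For $\beta=p=q=1$, their exponent is $2/7$. Apart from logarithms, the exact exponent is $3/5$ under the eigenvalue condition and $2/3$ under the covering condition. The weighted penalty attains $2/3$ under the eigenvalue condition alone.

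Second, the rate is exact for every pair of capacity exponents. For $\beta\le2$, the power of $m$ in (3.2) is the minimax one if and only if $q=2$ or $a=b$. Lin, Zeng, Fang and Xu [7] showed that Gaussian kernels of tuned width give nearly optimal rates on Hölder classes for every $q$. Theorem 3 shows that this independence of $q$ fails for general kernels under eigenvalue decay. The bounds for $q=1$ in [3–6] rest on design-independent covering estimates. We know of no earlier matching upper and lower bounds for (1.1) with $q<2$ under Assumption 2.

Third, all $\beta>0$ are covered. For $q=2$ the estimator is linear in $\mathbf y$, and operator methods give optimal rates that keep improving up to $\beta=4$; see Guo and Shi [8], and also [22]. By Theorems 2 and 3, the worst-case rate for every $q<2$ stops improving exactly at $\beta=2$. The saturation level therefore jumps at $q=2$.

The improvement comes mainly from Lemma 2. The argument of [1] places $f_{\mathbf z}$ in a large ball of $\mathcal H_K$ and then makes no further use of the coefficient penalty. Lemma 2 works with the penalty itself and identifies how much each sample point must be charged. Equal weights must meet the largest of these charges, which leads to (3.2). The weights of Theorem 4 meet each charge separately.

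Our lower bounds are worst-case statements, in which $\rho$ depends on $m$, so particular kernels and distributions may allow faster rates. The parameter choices use the exponents in the assumptions. We have not treated indefinite kernels, unbounded outputs or $q<1$, which appear in parts of [3–6,8]. We also leave open whether other weights can remove the logarithm from Theorem 4 when $q=1$.

## References

[1] Y.-L. Feng, S.-G. Lv, Unified approach to coefficient-based regularized regression, Comput. Math. Appl. 62 (2011) 506–515.

[2] H. Tong, D.-R. Chen, F. Yang, Least square regression with $l^p$-coefficient regularization, Neural Comput. 22 (2010) 3221–3235.

[3] L. Shi, Y.-L. Feng, D.-X. Zhou, Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011) 286–302.

[4] Z.-C. Guo, L. Shi, Learning with coefficient-based regularization and $\ell^1$-penalty, Adv. Comput. Math. 39 (2013) 493–510.

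[5] L. Shi, Learning theory estimates for coefficient-based regularized regression, Appl. Comput. Harmon. Anal. 34 (2013) 252–265.

[6] L. Shi, X. Huang, Y. Feng, J.A.K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, J. Mach. Learn. Res. 20 (161) (2019) 1–44.

[7] S. Lin, J. Zeng, J. Fang, Z. Xu, Learning rates of $l^q$ coefficient regularization learning with Gaussian kernel, Neural Comput. 26 (2014) 2350–2378.

[8] Z.-C. Guo, L. Shi, Optimal rates for coefficient-based regularized regression, Appl. Comput. Harmon. Anal. 47 (2019) 662–701.

[9] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[10] I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: Proc. COLT, 2009, pp. 79–93.

[11] A. El Alaoui, M.W. Mahoney, Fast randomized kernel ridge regression with statistical guarantees, in: Adv. Neural Inf. Process. Syst. 28, 2015.

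[12] J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.

[13] S. Artstein-Avidan, B. Klartag, V. Milman, The Santaló point of a function, and a functional form of the Santaló inequality, Mathematika 51 (2004) 33–48.

[14] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

[15] J. Lehec, The symmetric property $(\tau)$ for the Gaussian measure, Ann. Fac. Sci. Toulouse Math. 17 (2008) 357–370.

[16] J. Kuelbs, W.V. Li, Metric entropy and the small ball problem for Gaussian measures, J. Funct. Anal. 116 (1993) 133–157.

[17] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, in: Proc. COLT, 2015.

[18] N. Srinivas, A. Krause, S. Kakade, M. Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, in: Proc. ICML, 2010.

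[19] B. Carl, I. Stephani, Entropy, Compactness and the Approximation of Operators, Cambridge University Press, 1990.

[20] S. Smale, D.-X. Zhou, Learning theory estimates via integral operators and their approximations, Constr. Approx. 26 (2007) 153–172.

[21] Q. Wu, D.-X. Zhou, SVM soft margin classifiers: linear programming versus quadratic programming, Neural Comput. 17 (2005) 1160–1187.

[22] Y. Mao, L. Shi, Z.-C. Guo, Coefficient-based regularized distribution regression, arXiv:2208.12427.
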